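# You Can't Compute How Well I Can Hide: Inapproximability of Unpredictable Controller Synthesis for Stochastic Systems without Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a controller can hide the completion time of a co-safe temporal logic task. The system is a finite Markov decision process. The controller may randomize privately and must finish the task almost surely, with no deadline. A passive intruder knows the controller, sees only the outputs, and has one attempt to name the completion time at least $K$ steps in advance. We prove that no algorithm can approximate the least achievable success probability of this intruder: for every $K\ge1$ and $0<\delta<1/2$, one cannot decide whether it is at most $\delta$ or at least $1-\delta$. This holds whether the controller sees the full state or only the intruder's outputs. The same construction shows that the least leakage of a secret initial state is inapproximable under state feedback. For state-feedback controllers, it is nevertheless decidable whether the optimal success probability equals zero, and whether it equals one. When it equals zero, we synthesize controllers whose predictability decays polynomially in the expected completion time.

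*Keywords:* Unpredictability, Quantitative Opacity, Markov Decision Processes, Undecidability.

## 1. Introduction

An autonomous system that reports its activity over a network may reveal what it is about to do. Chen, Yang, Mangharam and Yin (2022) considered an eavesdropper who has a single opportunity to attack and must use it at the instant a robot completes its task. They gave an algorithm that synthesizes a controller under which the eavesdropper is never certain of that instant $K$ or more steps ahead.

Such an attacker does not need certainty, since a guess that is usually right serves it nearly as well. The designer therefore wants to know how small the probability of a correct guess can be made. This question looks tractable. The controller may see the whole state, the intruder cannot affect the system, and the success probability is convex in the law of the trajectory.

*Our Contributions:* We study this question for finite stochastic systems, privately randomized controllers and almost-sure task completion without a deadline. Let $V$ be the infimum of the intruder's success probability.

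- No algorithm separates $V\le\delta$ from $V\ge1-\delta$, for any fixed $K\ge1$ and $0<\delta<1/2$ (Theorem 1). In the first case, a finite-memory controller that reads only the outputs suffices. In the second, even state feedback with unlimited memory fails.
- Under state feedback, no algorithm separates zero leakage of a secret initial state from almost complete leakage (Corollary 1). The obstruction thus also applies to total variation and entropy measures of opacity.
- The expected delay needed for a fixed security level has no computable bound (Corollary 2).
- Under state feedback and for fixed $K$, the question $V=0$ is decidable in exponential time and the question $V=1$ in polynomial time (Theorem 2 and Proposition 5). If $V=0$, expected time $O(\ell)$ suffices for success probability $O(\ell^{-\gamma})$, where $\gamma>0$ depends on the system.

The main difficulty is to make an informed controller simulate a probabilistic automaton faithfully. The controller can react to every random outcome. It can also spread a deviation over many steps until it is statistically invisible. We make the controller write down the automaton's successive state distributions as frequencies of outputs. The frequency at which these are checked doubles from one position to the next, so spreading a deviation does not help.

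*Related Work:* The qualitative requirement of Chen et al. (2022) builds on pre-opacity (Yang and Yin, 2023). Tsitsiklis and Xu (2018) study the delay needed to hide a destination, and Shi, Bu and Fu (2024) optimize entropy-based opacity over a finite horizon. Bérard, Chatterjee and Sznajder (2015) and Bérard, Haddad and Lefaucheux (2017) obtain decidability results for the probability that an observer becomes certain of a secret.

The closest negative results concern exact comparisons or rare observations. Trace refinement of labelled Markov decision processes is undecidable (Fijalkow, Kiefer and Shirmohammadi, 2020). So is the threshold problem for their least bisimilarity distance (Kiefer and Tang, 2024), and so is bounding the observer's confidence on every observation (Saboori and Hadjicostis, 2014). Results of this kind do not exclude approximating a success probability. For example, the total variation distance of two labelled Markov chains has an undecidable threshold problem but can be approximated (Chen and Kiefer, 2014; Kiefer, 2018).

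Inapproximability is known for partially observed planning (Madani, Hanks and Condon, 2003), where it comes from the controller's lack of information. We know of no earlier inapproximability result for the least success probability of a passive observer against a fully informed controller. Our reduction starts from the gap theorem of Condon and Lipton (1989). The low visibility of small deviations, which it must overcome, is the effect behind the square-root law of covert communication (Bash, Goeckel and Towsley, 2013). The waiting controllers of Section 6 adapt an idea from limit-sure reachability games (de Alfaro, Henzinger and Kupferman, 2007).

## 2. Motivating Example

Consider the six-region workspace of Chen et al. (2022). The robot starts in Region 1 and finishes in Region 6, and the intruder sees its region. The moves are as follows.

| Region | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
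| input $c_1$ | 2 | 4 or 5 | 6 | 5 or 6 | 4 |
| input $c_2$ | – | 3 | – | 3 | 6 |

Their 3-step unpredictable controller generates the paths $1256$, $1246$ and $12456$. Suppose each uncertain move is decided by a fair coin. The three paths then have probabilities $1/2$, $1/4$ and $1/4$. An intruder who announces at the start that the robot will arrive at time 3 is right with probability $3/4$.

To do better, the robot could randomize its inputs and accept a longer delay. We ask whether an algorithm can determine how much this can achieve in a given system.

## 3. Preliminary

### 3.1 System Model and Task

We write $\epsilon$ for the empty word and $\|\cdot\|$ for the $\ell_1$ norm. For a vector $v$ and a set $I$ of coordinates, $v(I)=\sum_{s\in I}v(s)$.

A *system* is a finite Markov decision process (MDP). It has states $X$, initial state $x_0$, inputs $U$, and a nonempty set $U(x)$ of active inputs at each state. The transition probabilities $P(x'\mid x,u)$ are rational. An output map $H:X\to O$ is extended to paths letter by letter.

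The task is a co-safe LTL formula. After taking the product with a deterministic automaton for its good prefixes, the task is to reach a set $X_F\subseteq X$. We always work with this product
$$G=(X,x_0,U,P,H,X_F),$$
and complexity bounds refer to its size. The *completion time* is $T=\min\{t:x_t\in X_F\}$.

### 3.2 Controller

A (state-feedback) *controller* $C$ maps each history $x_0u_0\dots x_t$ to a distribution on $U(x_t)$. It is

- *proper* if $\Pr_C(T<\infty)=1$;
- *observation-based* if it uses only the outputs and its own past choices;
- *finite-memory* if a finite stochastic machine implements it.

A random choice among countably many controllers is equivalent to one controller, obtained by taking the conditional law of the next input given the history. Hence, given an event about the past that determines the current state, the future is generated by a controller from that state. We call this the *conditioning property*.

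We use the following facts about finite MDPs (Baier and Katoen, 2008, Chapter 10). The maximal probability of reaching a set is attained by a memoryless controller. If it equals one, the hitting time under that controller has a geometric tail. The states where it equals one can be computed in polynomial time.

### 3.3 Probabilistic Automata

A *probabilistic automaton* has a finite state set $S$, a nonempty accepting set $S_{\rm acc}$, an alphabet $\Sigma$, a rational initial distribution $\eta$, and a rational column-stochastic matrix $M_a$ for each $a\in\Sigma$. For $w=a_1\dots a_m$ put
$$M_w=M_{a_1}\cdots M_{a_m},\qquad \mathsf{acc}(w)=(M_w\eta)(S_{\rm acc}).$$
Thus the automaton reads $w$ from right to left. Call the automaton *high* if $\mathsf{acc}(w)\ge3/4$ for some $w$, and *low* if $\mathsf{acc}(w)\le1/4$ for all $w$.

**Gap Theorem** (Condon and Lipton, 1989; see Rote, 2024, Theorem 7). *Given a probabilistic automaton that is promised to be high or low, it is undecidable which case holds.*

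## 4. Optimal Unpredictable Synthesis Problem

### 4.1 Intruder Model

Fix $K\ge1$. The intruder knows $G$ and $C$. At time $t$ it has seen $H(x_0\dots x_t)$, but not the inputs or the controller's coins. At one time $t$ of its choice it may announce a date $t'\ge t+K$. It wins if $T=t'$.

### 4.2 Quantitative Security Requirement

**Definition 1 (Predictability).** The *predictability* $\mathsf{pred}(C)$ is the supremum of the intruder's winning probability against $C$. The *confidence* $\mathsf{conf}(C)$ is the supremum of
$$\Pr\nolimits_C\big(T=t'\mid H(x_0\dots x_t)=o\big)$$
over all $t$, all $t'\ge t+K$ and all observations $o$ of positive probability.

The $K$-step unpredictability of Chen et al. says that each of these conditional probabilities is below one. It therefore follows from $\mathsf{conf}(C)<1$.

**Problem 1.** Given a system $G$ that has a proper controller, compute or approximate
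$$V(G)=\inf\{\mathsf{pred}(C):C\text{ is proper}\}.$$

### 4.3 Problem Transformation

The *alarm word* of a run with $T<\infty$ is $\alpha=H(x_0\dots x_{T-K})$, where $\alpha=\epsilon$ if $T<K$. A set of words is *prefix-free* if no member is a proper prefix of another.

**Proposition 1.** *For every controller $C$,*
$$\mathsf{pred}(C)=\sup_D\Pr\nolimits_C(T<\infty,\ \alpha\in D)\le\mathsf{conf}(C),$$
*where $D$ ranges over the prefix-free sets of nonempty words.*

Proofs of all propositions, theorems and corollaries are in Appendix A.

## 5. Emitters and Inapproximability

### 5.1 Two Emitters

An *emitter* is a finite MDP that has a terminal state and outputs one letter on each transition. A controller for it induces a sub-probability law on *complete outputs*, the words produced up to termination. We compare two such laws by their Hellinger affinity
$$\mathsf{Aff}(\lambda,\lambda')=\sum_y\sqrt{\lambda(y)\lambda'(y)}\le1 .$$

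Fix a probabilistic automaton. Our emitters use the letters of $\Sigma$ and two new letters $s^-,s^+$ for each $s\in S$. Their output is divided into *rounds* $ws^-$ or $ws^+$, with $w\in\Sigma^*$. A one-letter round $s^-$ is *final* and terminates the emitter. After any other round, the emitter returns to its initial state.

**Definition 2 (Emitters $\mathsf A$ and $\mathsf B$).** For each $a\in\Sigma$, both emitters have an input $\mathsf{write}(a)$ that outputs $a$. Emitter $\mathsf A$ also has these inputs:

- $\mathsf{close}$ outputs $s^-$ with probability $\eta(s)$.
- $\mathsf{link}(a,s)$ outputs the two letters $as^+$ with probability $2/3$. For each $r\in S$, it outputs the single letter $r^-$ with probability $\frac13M_a(r,s)$.

Emitter $\mathsf B$ also has these inputs:

- $\mathsf{test}(s)$ is active when the current round is nonempty. It outputs $s^-$ or $s^+$, each with probability $1/2$.
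- $\mathsf{finish}(s,r)$, for $s\in S_{\rm acc}$ and $r\in S$, is active when the current round is empty. It outputs $s^-$ with probability $3/4$ and $r^-$ otherwise.

Both emitters are finite. A state records only whether the current round is empty and, during a two-letter output, which letter is pending. Complete outputs form a prefix-free set, so termination can be read from the output.

Intuitively, let $f_w(s)$ and $g_w(s)$ be the probabilities that the first round is $ws^-$ and $ws^+$, respectively. In $\mathsf A$, every controller satisfies
$$f_w=z_w\eta+\frac12\sum_{a\in\Sigma}M_a\,g_{wa}\tag{1}$$
for some $z_w\ge0$. In $\mathsf B$, every controller satisfies $f_w=g_w$ for $w\ne\epsilon$. If the two laws agree, then $f_\epsilon$ is a nonnegative combination of the vectors $M_w\eta$. But $\mathsf B$ puts at least three quarters of the mass of $f_\epsilon$ on accepting states.

### 5.2 Properties of the Emitters

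**Proposition 2.** *If the automaton is high, then $\mathsf A$ and $\mathsf B$ have finite-memory observation-based controllers that terminate almost surely and induce the same output law.*

**Proposition 3.** *If the automaton is low, then the output laws of $\mathsf A$ and $\mathsf B$ under any two controllers have affinity at most $\kappa=212/213$.*

Proposition 3 is the central estimate, and the factor $1/2$ in (1) is what makes it possible. Informally, a relative mismatch $d_j$ between $f$ and $g$ at depth $j$ changes the simulated acceptance probability by about $d_j$. If all depths carried equal mass, the statistical evidence of these mismatches would be about $\sum_jd_j^2$. This can be tiny while $\sum_jd_j=1$. Under (1), depth $j$ must carry $2^j$ times the mass that it contributes to $f_\epsilon$. The evidence becomes $\sum_j2^jd_j^2$, which is at least $(\sum_jd_j)^2$.

### 5.3 Main Result

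We obtain a system by running many copies of the emitters in sequence. A hidden index determines which copies are $\mathsf B$, and it also determines the length of a final countdown. Predicting the completion time then amounts to identifying the index.

**Theorem 1.** *Fix $K\ge1$ and $0<\delta<1/2$. Consider systems with task $\Diamond\,\mathit{goal}$ that have a proper controller and are promised to satisfy one of the following.*

*(a) Some proper, finite-memory, observation-based controller $C$ satisfies $\mathsf{pred}(C)\le\mathsf{conf}(C)\le\delta$.*

*(b) Every state-feedback controller $C$ satisfies $\mathsf{pred}(C)\ge\Pr_C(T<\infty)-\delta$.*

*It is undecidable which case holds. Consequently, no algorithm approximates $V(G)$ within a fixed additive error below $1/2$, and $V(G)\le\theta$ is undecidable for every fixed $\theta\in(0,1)$.*

The theorem applies to every class of controllers lying between those in (a) and those in (b). In particular, it covers a controller that has the same sensor as the intruder.

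**Corollary 1 (Initial-state secrets).** *Fix $k\ge2$ and $0<\delta<1/2$. Let the initial state be a secret drawn uniformly from $k$ given states. No algorithm separates the following cases.*

*(a) Some proper finite-memory state-feedback controller makes the entire output independent of the secret.*

*(b) Under every proper controller, the secret can be recovered from the output with probability at least $1-\delta$.*

For $k=2$, the least total variation distance between the two output laws is $0$ in case (a) and at least $1-2\delta$ in case (b). By Fano's inequality, the optimal conditional entropy of the secret is inapproximable as well.

**Corollary 2 (Delay).** *There is no computable function $b$ such that every system $G$ with $V(G)\le1/4$ has a proper controller with $\mathsf{pred}(C)\le1/2$ and $\mathbb E_CT\le b(G)$.*

## 6. Controller Synthesis at the Extreme Values

Theorem 1 leaves the questions $V=0$ and $V=1$ open. We now decide both for state-feedback controllers.

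By Proposition 1, we may stop all runs at time $T$. We also delete the states that have no proper controller and the inputs that may lead to them. Proper controllers never use these. We assume that $x_0$ remains.

An *end component* is a subset of $X\setminus X_F$, with a nonempty set of inputs at each of its states, that is closed and strongly connected under those inputs. The maximal end components are disjoint and computable in polynomial time (Baier and Katoen, 2008). Let $X_E$ be their union. An input at a state is *internal* if it belongs to a maximal end component, and *external* otherwise. Let $n=|X|$, and let $p$ be the least positive transition probability. The following fact is standard.

**Proposition 4.** *Under every controller, the number $N$ of external inputs used satisfies $\Pr(N>jn)\le(1-p^n)^j$ for all $j\ge1$. In particular, $\mathbb EN\le np^{-n}$.*

For $x\in X_E$, let $\mathcal L(x)$ consist of $\epsilon$ and the outputs of all finite paths from $x$ that use only internal inputs. These are the words that the robot can rehearse from $x$ as often as it likes.

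**Definition 3 (Good Runs).** Let $Y\subseteq X_E$. A run starting at $x\in X_E$ is *$Y$-good* if

1. it is in $Y$ at some time after using an external input; or
2. it reaches $X_F$, and its alarm word lies in $\mathcal L(x)$.

Let $\Phi(Y)$ be the set of $x\in X_E$ from which some controller makes the run $Y$-good almost surely.

The operator $\Phi$ is monotone. Hence the sequence $Y_0=X_E$, $Y_{j+1}=\Phi(Y_j)$ decreases to a fixed point $W$ within $n$ steps.

**Algorithm 1** (input: $G$ and a parameter $\rho\in(0,1)$).

1. Compute $W$. For each $x\in W$, compute a finite-memory controller $C_x$ that makes the run from $x$ almost surely $W$-good.
2. Find a finite-memory controller $C_0$ under which, almost surely, the run from $x_0$ visits $W$ or has $T<K$. If there is none, report $V(G)>0$.
3. Otherwise, return the following controller $C_\rho$. It follows $C_0$ until the run reaches $X_F$ or a state $x\in W$. At $x$ it starts a *phase*, which has two parts.
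   - *Waiting.* With probability $1-\rho$, choose internal inputs uniformly until the next visit to $x$, and repeat this step. With probability $\rho$, go on to the attempt.
   - *Attempt.* Start $C_x$ afresh and follow it until its run is $W$-good. If that run ends in $W$, start a new phase there.

**Theorem 2.** *For state-feedback controllers, $V(G)=0$ if and only if the controller in Step 2 exists. For fixed $K$, this is decidable in exponential time. If it exists, there are constants $c,\gamma>0$, depending on $G$ and $K$, such that for all $\rho\in(0,1)$,*
$$\mathbb E_{C_\rho}T\le c/\rho,\qquad \mathsf{pred}(C_\rho)\le c\rho^\gamma .$$

**Proposition 5.** *Let $\mathcal A$ be the set of alarm words of all paths from $x_0$ to $X_F$ in the pruned system. For state-feedback controllers, $V(G)=1$ if and only if $\epsilon\notin\mathcal A$ and $\mathcal A$ is prefix-free. For fixed $K$, this is decidable in polynomial time.*

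## 7. Illustrative Case Study

We first return to Section 2, with $K=3$. The workspace has no end component, because the cycle between Regions 4 and 5 may end in Region 6. Thus $W=\emptyset$. Since $T\ge3$ on every run, Theorem 2 gives $V>0$.

Now allow the robot to wait in Region 1. Then $\mathcal L(1)=1^*$. The path $1236$ has alarm word $1$, so $W=\{1\}$. With this path as the attempt, $C_\rho$ produces the alarm word $1^{j+1}$ with probability $\rho(1-\rho)^j$. A prefix-free set contains at most one of these words, so $\mathsf{pred}(C_\rho)=\rho$. For $K=2$, however, every alarm word contains Region 2 and cannot be rehearsed. In that case $V>0$ despite the possibility of waiting.

To illustrate the emitters, suppose $\mathsf{acc}(ab)\ge3/4$. Both emitters can then produce the following law for a round.

| Round | Total mass | Law of $s$ | Last input in $\mathsf A$ | Last input in $\mathsf B$ |
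|---|---|---|---|---|
| $s^-$ | $1/13$ | $M_aM_b\eta$ | link at $\epsilon$ | finish |
| $as^+$ | $2/13$ | $M_b\eta$ | link at $\epsilon$ | test at $a$ |
| $as^-$ | $2/13$ | $M_b\eta$ | link at $a$ | test at $a$ |
| $abs^+$ | $4/13$ | $\eta$ | link at $a$ | test at $ab$ |
| $abs^-$ | $4/13$ | $\eta$ | close at $ab$ | test at $ab$ |

Consecutive rows are tied together alternately by $\mathsf A$ and by $\mathsf B$. Neither emitter runs the automaton, but their agreement forces its computation.

## 8. Conclusion

For finite stochastic systems without a deadline, the optimal protection against a passive intruder with one guess cannot be approximated, even under state feedback. The same is true when the secret is the initial state. Algorithms with a general near-optimality guarantee must therefore restrict the horizon, the controllers or the systems. Under state feedback, one can still decide whether arbitrarily good protection of the completion time is possible, and synthesize controllers that achieve it. A natural next question is which classes of sensors make the intermediate values computable.

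## Appendix A. Proofs

**Proof of Proposition 1.** A randomized intruder is a mixture of deterministic ones, so it suffices to consider the latter. An announcement of the date $t'$ can be postponed until time $t'-K$. The intruder is then described by the set $D$ of observations at which it announces. This set is prefix-free, and the intruder wins exactly when $T<\infty$ and $\alpha\in D$. Conversely, every such $D$ defines an intruder.

The events of observing the different words of $D$ are disjoint. Given each of them, the intruder wins with probability at most $\mathsf{conf}(C)$. ∎

**Proof of Proposition 2.** Let $\mathsf{acc}(a_1\dots a_m)\ge3/4$. For $0\le j\le m$, put
$$w_j=a_1\dots a_j,\qquad \mu_j=M_{a_{j+1}}\cdots M_{a_m}\eta,$$
and let $c=1/(2^{m+2}-3)$. Both controllers make a fresh random choice in each round.

The controller of $\mathsf A$ chooses as follows.

- For $0\le j<m$ and $s\in S$, with probability $3c2^j\mu_{j+1}(s)$ it writes $w_j$ and applies $\mathsf{link}(a_{j+1},s)$.
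- With probability $c2^m$ it writes $w_m$ and applies $\mathsf{close}$.

For $\mathsf B$, let $\nu$ be $\mu_0$ conditioned on $S_{\rm acc}$, and let $\nu'=4\mu_0-3\nu$. Since $\mu_0(S_{\rm acc})\ge3/4$, the vector $\nu'$ is a distribution. The controller chooses as follows.

- For $1\le j\le m$ and $s\in S$, with probability $2c2^j\mu_j(s)$ it writes $w_j$ and applies $\mathsf{test}(s)$.
- With probability $c\,\nu(s)\nu'(r)$ it applies $\mathsf{finish}(s,r)$.

In each case the probabilities sum to $c(2^{m+2}-3)=1$. We have $\mu_j=M_{a_{j+1}}\mu_{j+1}$, $\mu_m=\eta$ and $\mu_0=\frac34\nu+\frac14\nu'$. Hence both emitters produce $w_js^-$ with probability $c2^j\mu_j(s)$ for $0\le j\le m$. Both produce $w_js^+$ with that same probability for $1\le j\le m$.

Rounds are independent, and each is final with probability $c>0$. So both emitters terminate almost surely, with the same output law. Each controller needs to remember only its current choice and its position in the round. ∎

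**Proof of Proposition 3.** Fix controllers for $\mathsf A$ and $\mathsf B$. Let $P_{\mathsf A}$ and $P_{\mathsf B}$ be the sub-probability laws of their first rounds, and put
$$\Delta=\sum_{\text{rounds }y}\Big(\sqrt{P_{\mathsf A}(y)}-\sqrt{P_{\mathsf B}(y)}\Big)^2 .$$
Let $\beta$ and $\beta'$ be the sums of $\sqrt{P_{\mathsf A}(y)P_{\mathsf B}(y)}$ over the final and the non-final rounds, respectively. Expanding the squares gives
$$\beta+\beta'\le1-\Delta/2.\tag{2}$$
We show that $\beta\le106\Delta$ and then iterate over the rounds.

*Step 1: the linear constraints.* Put $f_w(s)=P_{\mathsf A}(ws^-)$, $g_w(s)=P_{\mathsf A}(ws^+)$ and $h_w(s)=P_{\mathsf B}(ws^-)$. By the definition of $\mathsf B$,
$$P_{\mathsf B}(ws^+)=h_w(s)\quad(w\ne\epsilon),\qquad h_\epsilon(S_{\rm acc})\ge\tfrac34\|h_\epsilon\|.\tag{3}$$

Let $z_w$ be the probability that, in its first round, $\mathsf A$ writes $w$ and then applies $\mathsf{close}$. Let $l_{w,a}(s)$ be the probability that it writes $w$ and then applies $\mathsf{link}(a,s)$. Then
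$$g_{wa}=\tfrac23\,l_{w,a},\qquad f_w=z_w\eta+\tfrac13\sum_aM_a\,l_{w,a},$$
which proves (1).

*Step 2: the weighted mismatch.* Put $e=\|f_\epsilon\|$ and
$$\Gamma_j=2^{-j}\sum_{|w|=j}\|f_w-g_w\|,\qquad \Gamma=\sum_{j\ge1}\Gamma_j\le1 .$$
Let $\bar f_j=\sum_{|w|=j}\|f_w\|$ and $\bar g_j=\sum_{|w|=j}\|g_w\|$. Stochastic matrices preserve mass, so (1) gives $\bar g_j\le2\bar f_{j-1}$ for $j\ge1$. Also $\bar f_j\le\bar g_j+2^j\Gamma_j$. By induction, $2^{-j}\bar f_j\le e+\Gamma_1+\dots+\Gamma_j$. Therefore
$$\bar f_j\le2^j(e+\Gamma),\qquad \bar g_j\le2^j(e+\Gamma).\tag{4}$$

Next, $(\sqrt f-\sqrt g)^2\le2(\sqrt f-\sqrt h)^2+2(\sqrt g-\sqrt h)^2$ for all nonnegative $f,g,h$. With (3), this gives
$$\sum_{w\ne\epsilon}\sum_s\Big(\sqrt{f_w(s)}-\sqrt{g_w(s)}\Big)^2\le2\Delta .$$
Factor each term of $\Gamma$ as $|\sqrt f-\sqrt g|\cdot2^{-|w|}(\sqrt f+\sqrt g)$. The Cauchy–Schwarz inequality and (4) yield
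$$\Gamma^2\le2\Delta\sum_{j\ge1}4^{-j}\cdot2(\bar f_j+\bar g_j)\le8\Delta(e+\Gamma).\tag{5}$$

*Step 3: the accepting mass.* Applying (1) repeatedly gives, for every $j\ge1$,
$$f_\epsilon=\sum_{|w|<j}2^{-|w|}z_wM_w\eta+\sum_{1\le|w|\le j}2^{-|w|}M_w(g_w-f_w)+2^{-j}\sum_{|w|=j}M_wf_w .$$
The second sum has norm at most $\Gamma$, and the last term has norm at most $2^{-j}$.

Apply the functional $\psi(v)=v(S_{\rm acc})-\frac14v(S)$, which satisfies $|\psi(v)|\le\frac34\|v\|$. Since the automaton is low, $\psi(M_w\eta)\le0$ for all $w$. Letting $j\to\infty$, we obtain
$$f_\epsilon(S_{\rm acc})\le\tfrac14e+\tfrac34\Gamma.\tag{6}$$

*Step 4: we have $e\le96\Delta$.* We may assume $e>0$. If $\Gamma\ge e/3$, then (5) gives $\Gamma^2\le32\Delta\Gamma$. Hence $e\le3\Gamma\le96\Delta$.

If $\Gamma<e/3$, then (6) gives $f_\epsilon(S_{\rm acc})\le e/2$. Consider the plane vectors
$$\mathbf a=\Big(\sqrt{f_\epsilon(S_{\rm acc})},\sqrt{f_\epsilon(S\setminus S_{\rm acc})}\Big),\qquad \mathbf b=\Big(\sqrt{h_\epsilon(S_{\rm acc})},\sqrt{h_\epsilon(S\setminus S_{\rm acc})}\Big).$$
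The vector $\mathbf a$ has Euclidean length $\sqrt e$ and makes an angle of at least $45^\circ$ with the first axis. By (3), $\mathbf b$ is zero or makes an angle of at most $30^\circ$ with that axis. Cauchy–Schwarz gives $\beta\le\mathbf a\cdot\mathbf b$. Keeping only the final rounds in $\Delta$, we get
$$\Delta\ge e+\|h_\epsilon\|-2\beta\ge\|\mathbf a-\mathbf b\|_2^2\ge e\sin^215^\circ\ge e/15 .$$

*Step 5: one round.* Put $e'=\|h_\epsilon\|$. We have $\beta\le\sqrt{ee'}$, and hence $\Delta\ge e+e'-2\beta\ge(\sqrt e-\sqrt{e'})^2$. It follows that
$$\beta\le\sqrt e\,\big(\sqrt e+\sqrt\Delta\big)\le\big(96+\sqrt{96}\big)\Delta\le106\Delta .$$
By (2), $\frac{213}{212}\beta+\beta'\le1$. Equivalently,
$$\beta+\kappa\beta'\le\kappa.\tag{7}$$

*Step 6: all rounds.* We claim that, for all pairs of controllers, complete outputs with at most $j$ rounds contribute at most $\kappa$ to the affinity. This is trivial for $j=0$. Suppose it holds for $j$.

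Condition on a non-final first round that has positive probability in both emitters. Both are then back in their initial states. By the conditioning property, their continuations are generated by controllers, to which the hypothesis applies. Outputs with at most $j+1$ rounds therefore contribute at most $\beta+\kappa\beta'$, which is at most $\kappa$ by (7). Letting $j\to\infty$ proves the proposition. ∎

**Proof of Theorem 1.** Choose integers $k\ge1/\delta$ and $R\ge1$ with $k\kappa^R\le\delta$. Given a probabilistic automaton, define for $1\le i\le k$ the emitter
$$\mathsf E_i=\mathsf A^{(i-1)R}\,\mathsf B^{R}\,\mathsf A^{(k-i)R}.$$
It runs the indicated $kR$ *stages* in sequence, each starting when the previous one terminates. Stage boundaries can be read from the output.

Construct $G$ as follows.

- At $x_0$, input $i$ leads to the start of $\mathsf E_i$. Both states output a new letter $\star$.
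- Inside $\mathsf E_i$, a state of $G$ also stores the last letter emitted, and $H$ returns that letter.
- When $\mathsf E_i$ terminates, at a time $\tau$, the system passes through $K+i$ further states with output $\star$. The last is an absorbing goal state.

Thus
$$T=\tau+K+i,$$
where $\tau$ is a stopping time of the outputs. To make every input active everywhere, let an undefined input act as a fixed defined one. From every state, the goal can be reached surely by ending the current round and then using $\mathsf{close}$ or $\mathsf{finish}$ in each stage. So $G$ has a proper controller.

*Suppose the automaton is high.* Let $C$ choose $i$ uniformly and use the controllers of Proposition 2 in every stage. This controller is proper, finite-memory and observation-based. The law of the entire output sequence does not depend on $i$. Given that sequence, $\tau$ is fixed and $i$ is uniform. Every date therefore has conditional probability at most $1/k$, and averaging gives the same bound for any finite observation. Hence $\mathsf{conf}(C)\le\delta$, and (a) holds.

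*Suppose the automaton is low.* Let $C$ be any controller. Let $\pi_i$ be the probability that it enters $\mathsf E_i$, and let $\lambda_i$ be the conditional law of the complete output of $\mathsf E_i$. Indices with $\pi_i=0$ are ignored.

For $i\ne j$, there are at least $R$ stages in which one of $\mathsf E_i,\mathsf E_j$ runs $\mathsf A$ and the other runs $\mathsf B$. Given the outputs of the earlier stages, such a stage has affinity at most $\kappa$, by the conditioning property and Proposition 3. Every other stage has conditional affinity at most one. Summing over the stage outputs from last to first gives
$$\mathsf{Aff}(\lambda_i,\lambda_j)\le\kappa^R .$$

At time $\tau$, the intruder knows the complete output $y$. It picks an index $\hat\imath$ maximizing $\pi_i\lambda_i(y)$ and announces $\tau+K+\hat\imath$. The probability that $T<\infty$ and this guess is wrong equals
$$\sum_y\Big(\sum_i\pi_i\lambda_i(y)-\max_i\pi_i\lambda_i(y)\Big).$$
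This is at most
$$\sum_{i<j}\sum_y\min\{\pi_i\lambda_i(y),\pi_j\lambda_j(y)\}\le\kappa^R\sum_{i<j}\sqrt{\pi_i\pi_j}\le k\kappa^R\le\delta .$$
So (b) holds.

The two cases exclude each other because $\delta<1/2$, and the construction is effective. The Gap Theorem now gives undecidability. The two consequences follow by taking $\delta$ small enough. ∎

**Proof of Corollary 1.** Choose $R$ with $k\kappa^R\le\delta$, and use the same construction. Let the $k$ possible initial states be the starts of $\mathsf E_1,\dots,\mathsf E_k$. The preceding proof, with $\pi_i=1/k$, gives (a) for high automata and (b) for low automata. ∎

**Proof of Corollary 2.** Suppose $b$ exists. We may assume that it takes positive integer values. Let $G$ be a system constructed for Theorem 1 with $\delta=1/4$, and put $m=8b(G)$. Consider the statement that some controller satisfies
$$\Pr(T>m)\le\tfrac18,\qquad \Pr(T\le m,\ \alpha\in D)\le\tfrac12$$
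for all prefix-free sets $D$ of nonempty words.

Only finitely many input probabilities and finitely many sets $D$ matter. The statement is therefore an existential sentence about polynomial inequalities over the reals, and is decidable by Tarski's theorem.

In case (a) it is true, by the property of $b$ and Markov's inequality. Conversely, if it is true, we can extend the first $m$ decisions to a proper controller with predictability at most $5/8$. This is impossible in case (b). We could thus separate the two cases, a contradiction. ∎

**Proof of Proposition 4.** Partition $X\setminus X_F$ into *blocks*: the maximal end components and the remaining single states. We claim that the blocks can be listed so that every external input has a successor in $X_F$ or in an earlier block.

Suppose a greedy listing gets stuck. Then every unlisted block has an external input whose successors all lie in unlisted blocks. Keep one such input per block, together with the internal inputs. A bottom strongly connected component of the resulting graph is a union of blocks. It is therefore an end component that contains an external input, a contradiction.

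Internal inputs preserve the block. Each external input leads to an earlier block or to $X_F$ with probability at least $p$. After any history, the probability of more than $n$ further external inputs is thus at most $1-p^n$. Iterating gives both bounds. ∎

**Proof of Theorem 2.**

*Computation.* A deterministic automaton can recognize when a run from $x$ becomes $Y$-good. It stores whether an external input has been used, the last $K$ outputs, and the state of the subset automaton for $\mathcal L(x)$ on the earlier outputs. Membership in $\Phi(Y)$ is therefore almost-sure reachability in an MDP of exponential size. Computing $W$ takes $O(n^2)$ such tests. Step 2 is one further test, using a counter up to $K$.

By the facts in Section 3.2, each successful test gives a finite-memory controller whose running time has a geometric tail. For each unsuccessful test, there is a $\zeta>0$ such that every controller fails with probability at least $\zeta$.

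*Sufficiency.* Suppose $C_0$ exists. Each phase ends almost surely and uses an external input. By Proposition 4, the expected number of phases is at most $np^{-n}$. Given the past, a phase has expected length $O(1/\rho)$, since the internal random walk has finite mean return time. Hence $C_\rho$ is proper and $\mathbb ET=O(1/\rho)$.

Fix a prefix-free set $D$ of nonempty words. If no phase starts, then $T<K$ and the intruder loses. Otherwise, the task is completed by the attempt of some phase.

Condition on the history up to the start of a phase at $x$. The path of its attempt is independent of its waiting part. Condition also on this path being $\xi=y_0\dots y_m$, with $y_m\in X_F$. The alarm word $v$ of $\xi$ lies in $\mathcal L(x)$.

Imagine that the internal walk continues forever. Let $t_0<t_1<\cdots$ be its visits to $x$, where $t_0$ is the start of the phase. Let $\omega$ be the infinite output of the past history followed by this walk. Define two events:

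- $B_j$: starting $\xi$ at time $t_j$ would give the whole run an alarm word in $D$.
- $B_j'$: the output of the walk from time $t_j$ onward begins with $v$.

The event $B_j$ depends only on the walk up to $t_j$. Given that part of the walk, $B_j'$ has probability at least $q^m$, where $q=p/|U|$.

On $B_j\cap B_j'$, the prefix of $\omega$ of length $t_j+m-K+1$ lies in $D$. This also holds when $m<K$, because the alarm word then ends before time $t_j$. These lengths are distinct and $D$ is prefix-free, so the events $B_j\cap B_j'$ are disjoint. Hence $\sum_j\Pr(B_j)\le q^{-m}$. The conditional winning probability is therefore
$$\sum_{j\ge0}\rho(1-\rho)^j\Pr(B_j)\le\min\{1,\rho q^{-m}\}\le\rho^\gamma q^{-\gamma m}$$
for every $\gamma\in(0,1]$.

The lengths of the finitely many types of attempt have geometric tails. We can thus choose $\gamma>0$ with $\mathbb E\,q^{-\gamma m}<\infty$ for all of them. Averaging over $\xi$ and summing over the phases gives a bound $O(\rho^\gamma)$ that does not depend on $D$. By Proposition 1, $\mathsf{pred}(C_\rho)=O(\rho^\gamma)$, and so $V(G)=0$.

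*Necessity.* Write $V(x)$ for the value with initial state $x$.

**Claim.** *Let $Y\subseteq X_E$, and suppose $V(y)>0$ for all $y\in X_E\setminus Y$. Let $\sigma$ be a stopping time of the outputs, and let $\zeta>0$. Suppose that under every proper controller from $x$, with probability at least $\zeta$, we have $\sigma+K\le T$ and the run avoids $Y$ from time $\sigma$ on. Then $V(x)>0$.*

To prove the claim, choose $v_0\in(0,1]$ with $V(y)\ge v_0$ on $X_E\setminus Y$. By Proposition 4, choose $d$ such that $\Pr(N>d)\le\zeta/2$ under all controllers.

Fix a proper controller from $x$. Let $\sigma'$ be the first time at or after $\sigma$ at which the state is in $X_E\cup X_F$. All inputs between these times are external, so $\sigma'-\sigma\le N$. Hence there are $r\in\{0,\dots,d\}$ and $y\in(X_E\setminus Y)\cup X_F$ with
$$\Pr\big(\sigma+K\le T,\ \sigma'=\sigma+r,\ x_{\sigma'}=y\big)\ge\zeta':=\frac{\zeta}{2n(d+1)} .$$

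If $y\in X_F$, then $r\ge K$. Announcing $\sigma+r$ at time $\sigma$ wins with probability at least $\zeta'$.

Otherwise, consider the larger event $\{\sigma+r<T,\ x_{\sigma+r}=y\}$. It is determined at time $\sigma+r$. Given this event, the continuation is generated by a proper controller from $y$. The intruder waits until time $\sigma+r$ and then uses a strategy that wins against that controller with probability at least $v_0/2$.

In both cases the intruder wins with probability at least $\zeta'v_0/2$. This bound does not depend on the controller, so the claim holds.

We now show by induction on $j$ that $V(x)>0$ for all $x\in X_E\setminus Y_j$. For $j=0$ there is nothing to prove. Let $x\in Y_j\setminus Y_{j+1}$, and let $\sigma$ be the first time at which the output from $x$ is not in $\mathcal L(x)$.

Since $x\notin\Phi(Y_j)$, there is a $\zeta>0$ such that every proper controller produces, with probability at least $\zeta$, a terminating run that is not $Y_j$-good. On such a run $\alpha\notin\mathcal L(x)$, so $\sigma+K\le T$. An external input has been used before time $\sigma$. As the run is not $Y_j$-good, it avoids $Y_j$ from time $\sigma$ on. The claim gives $V(x)>0$, completing the induction.

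Finally, suppose Step 2 fails. Then, with probability bounded away from zero, the run of any proper controller avoids $W$ and has $T\ge K$. The claim with $Y=W$ and $\sigma=0$ gives $V(G)>0$. ∎

**Proof of Proposition 5.** If $\epsilon\notin\mathcal A$ and $\mathcal A$ is prefix-free, then $D=\mathcal A$ wins almost surely against every proper controller.

Otherwise, let the controller choose uniformly among the inputs of the pruned system. It is proper, because $X_F$ is reachable from every state. It gives every word of $\mathcal A$ positive probability. If $\epsilon\in\mathcal A$, every $D$ misses $\epsilon$. If one word of $\mathcal A$ is a proper prefix of another, every $D$ misses one of these two. In either case the predictability is below one.

The language $\mathcal A\setminus\{\epsilon\}$ is accepted by the transition graph of $G$, read as a nondeterministic automaton over $O$. Its accepting states are those from which $X_F$ can be reached for the first time in exactly $K$ steps. Prefix-freeness is a reachability test in the product of this automaton with itself. The condition $\epsilon\in\mathcal A$ says that $X_F$ is reachable in fewer than $K$ steps. Both tests take polynomial time. ∎
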